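# When Does the Sparse Part Help? Optimal Separations for Sparse + Low-rank Attention with Shared Queries and Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Scatterbrain approximates attention by a low-rank matrix plus a sparse correction. Its authors motivate this design with matrices on which the sum is much cheaper than either part alone. We determine how far these separations can be improved. We use their setting: Frobenius error for $M=\exp(\beta QQ^\top)$, where $n$ tokens of norm at most one in dimension $d$ serve as both queries and keys.

For every such input and every approximation of rank $r\ge1$, we show that correcting $s$ entries per row is, up to a 1% loss in error, no better than making $O(rsd\,e^{2\beta})$ tokens global. This holds at every precision, with no incoherence or boundedness assumption. For $1\le\beta\le\sqrt d$ and $r$ a fixed power of $d$, the count is tight up to a power of $\beta$.

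Two sharp thresholds follow, where parameter counts include the $nd$ entries of $Q$. At constant $\beta$, we improve the separation from $\tilde O(n^{3/2})$ versus $\Omega(n^2)$ parameters to $O(n^{4/3})$ versus $\Omega(n^2)$, with zero error, and prove that $n^{4/3}$ is optimal. A separation of near-linear from quadratic size first becomes possible at $\beta=(\frac12+o(1))\ln n$.

## 1 Introduction

Efficient Transformers often replace the $n\times n$ attention matrix by a sparse matrix, as in Reformer [2], or by a low-rank matrix, as in Performer [3]. Chen, Dao, Winsor, Song, Rudra and Ré [1] proposed Scatterbrain, which starts from a low-rank estimate and makes it exact on a sparse set of entries.

Chen et al. give two examples in which this combination is much more expressive than its parts. At inverse temperature $\beta=1$, sparse + low-rank uses $\tilde O(n^{3/2})$ parameters to reach an error for which either part alone needs $\Omega(n^2)$. At $\beta=\Theta(\log n)$, the gap widens to $O(n)$ versus $\Omega(n^2)$.

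These examples leave three questions open. (i) Is $n^{3/2}$ the best possible at constant temperature? (ii) Does a near-linear separation require $\beta$ to grow with $n$? (iii) On an arbitrary input, how much can the sparse part contribute? Existing low-rank guarantees do not settle these questions. They bound the rank needed for a prescribed error, whereas a sparse + low-rank approximation may have a far smaller error, or none.

We answer the three questions in the setting of those examples: shared queries and keys of norm at most one, and Frobenius error.

- In Section 3, we prove a bound for all inputs. Outside a set of $O(rsd\,e^{2\beta})$ tokens, a rank-$r$ approximation is already almost as accurate as any correction with $s$ entries per row can make it.
- In Section 4.1, we give two families that attain the bound. In the first, the attention matrix has full rank and is exactly sparse + low-rank.
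- In Section 4.2, we combine these results to obtain the thresholds in the table below. Sizes include the $nd$ entries of the input.

| Separation from $\Omega(n^2)$ low-rank parameters | Chen et al. [1] | Achievable | Impossible |
|---|---|---|---|
| Size, at constant $\beta$ | $O(n^{3/2}\log n)$ | $O(n^{4/3})$, zero error | $o(n^{4/3})$ |
| $\beta$, at size $n^{1+o(1)}$ | $\Theta(\log n)$ | $\frac12\ln n$ | $c\ln n$ with $c<\frac12$ |

## 2 Problem Setting and Related Work

We fix notation and then place the question among earlier results.

**Problem Formulation:** Let $Q\in\mathbb R^{n\times d}$ have rows $q_1,\dots,q_n$ with $\|q_i\|\le1$, and let $\beta>0$. The attention matrix is
$$M=\exp(\beta QQ^\top),$$
with the exponential taken entrywise. Larger norms can be absorbed into $\beta$.

A sparse + low-rank approximation is a sum $L+S$ of real matrices with $\operatorname{rank}L\le r$. Its *error* is $\|M-L-S\|_F$, and its *size* is
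$$n(d+r)+\operatorname{nnz}(S).$$
We call $S$ *$s$-sparse* if it has at most $s$ nonzeros in each row. Both $L$ and $S$ may depend on $Q$ in any way, and their entries may have any sign and magnitude.

For a set of tokens $G\subseteq[n]$, let $F_{\bar G}$ be the matrix $F$ with the rows and columns in $G$ set to zero. Thus $\|(M-L)_{\bar G}\|_F$ is the error of $L$ after the rows and columns in $G$ are computed exactly. As in Longformer [4] and BigBird [5], we call such tokens *global*. They raise the rank by at most $2|G|$. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|\cdot\|_*$ for the nuclear norm.

**Sparse + Low-rank Approximation of Attention:** The closest results are Theorems 3 and 4 of [1]. The first takes $\beta=1$ and $d=\Theta(\gamma^{-1}\sqrt n\log n)$. It reaches error $\gamma\sqrt n$ with $O(\gamma^{-1}n^{3/2}\log n)$ parameters, while either part alone has error $\Omega(\sqrt n)$ with $o(n^2)$ parameters. The second takes $\beta=\Theta(\log n)$ and uses a rank-one matrix plus a diagonal.

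Later work gives low-rank guarantees at a prescribed error [6, 7, 8], further hybrid methods [9, 10, 11], and conditional lower bounds on running time [6, 12]. We know of no earlier improvement of the exponent $3/2$, and no earlier limit on the separation that holds for all inputs at all error levels.

**Robust PCA and Matrix Rigidity:** Robust PCA [13, 14] separates sparse from low-rank structure under an incoherence assumption. Rigidity lower bounds [15, 16, 17] typically rely on well-behaved minors or a flat spectrum. An arbitrary attention matrix need not have any of these properties, so we derive what we need from the exponential kernel. Appendix A describes the origins of our tools.

## 3 Characterization of When a Sparse Correction Can Help

We first identify the quantities that any general bound must involve (Section 3.1). We then state the bound (Section 3.2).

### 3.1 Motivating Observations

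1. **Dimension must be paid for.** With $n$ orthonormal tokens, $M=J+(e^\beta-1)I$ is exactly rank one plus diagonal. But then $d=n$, so the input is as large as the attention matrix. This is why size includes $nd$. The convention changes the counts in [1] by at most polylogarithmic factors.
2. **Some tokens must be exempt.** Take $d$ orthonormal tokens and $n-d$ zero tokens. The whole error of $L=J$ lies on $d$ diagonal entries, however large $n$ is. A sparse correction removes this error, but so do $d$ global tokens.
3. **Temperature concentrates the error.** For random unit tokens and $1\le\beta\le\sqrt d$, the matrix $M-J$ has diagonal entries of order $e^\beta$. Its other entries are typically of order $\beta/\sqrt d$. The diagonal therefore dominates until $n$ is about $d\,e^{2\beta}/\beta^2$.

### 3.2 A Bound for Every Input and Every Precision

Define
$$\rho=e^{2\beta}(dr+1)+2r .$$

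**Theorem 1.** *Let $M=\exp(\beta QQ^\top)$ with $\|q_i\|\le 1$. Let $L$ be any matrix of rank at most $r$, and let $\eta\in(0,1)$.*

1. ***Row sparsity.*** *For every $s\ge1$ there is a set $G$ with $|G|<2s\rho/\eta$ such that every $s$-sparse $S$ satisfies*
$$\|M-L-S\|_F^2\;\ge\;(1-\eta)\,\|(M-L)_{\bar G}\|_F^2. \tag{1}$$
2. ***Total sparsity.*** *For every $m\ge1$ there is a set $G$ with $|G|<2\sqrt{m\rho/\eta}$ such that (1) holds for every $S$ with at most $m$ nonzeros.*

In part 1, the bound on $|G|$ depends on neither the sequence length nor the error. The set $G$ is also chosen before $S$. For Scatterbrain with shared queries and keys, each draw of the random features therefore has one set of global tokens that competes with every hash function whose correction is $s$-sparse.

**Intuition.** The proof has two steps.

First, the residual $M-L$ has *effective rank* at most $\rho$, meaning that $\|M-L\|_*^2\le\rho\|M-L\|_F^2$, however accurate $L$ is. Each term in the Taylor series of $M$ arises from the previous one by multiplication with the $d$ coordinates of the tokens. Multiplying the $r$ features of $L$ by these coordinates, and adding a constant feature, captures an $e^{-\beta}$ fraction of the trace that those features miss.

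Second, a matrix of small effective rank can be sparse only if it is concentrated on few tokens. Deleting those tokens is not enough, since what remains may be much smaller and concentrated again. We instead reweight all tokens at once by minimizing a potential. The first step holds under every reweighting, so the two steps combine.

Theorem 1 lets us remove the sparse part altogether.

**Corollary 2.** *In the setting of Theorem 1, let $\varepsilon=\|M-L-S\|_F$ and $\gamma\in(0,1]$. There is a matrix $L'$ with $\|M-L'\|_F\le\gamma\varepsilon$ and*
$$\operatorname{rank}L'\le r+2R+\lceil\rho/\gamma^2\rceil .$$
*Here $R=4s\rho$ if $S$ is $s$-sparse, and $R=\sqrt{8m\rho}$ if $S$ has at most $m$ nonzeros ($s,m\ge1$).*

For example, if $\beta=O(1)$ and $r,s,d\le k$, then rank $O(k^3)$ matches the error of the sparse + low-rank approximation. All proofs are in Appendix B.

## 4 Optimal Separations Between Sparse + Low-rank and Low-rank

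We now show that the bounds of Section 3 are attained (Section 4.1) and derive the two thresholds (Section 4.2).

### 4.1 Constructions: Intuition and Description

The examples in [1] use the sparse part only for the diagonal. With $s=1$, $r\approx d$ and constant $\beta$, Corollary 2 shows that a separation from rank $\Omega(n)$ requires $d=\Omega(\sqrt n)$. To go below $n^{3/2}$, the sparse part must do more. We arrange for $M$ to be a sum of a few terms, each of which is either low-rank or sparse.

**Example 1.** Fix integers $a,b\ge1$ and $p\ge2$, and let $t=a+b+1$. For each word $x\in[p]^t$, take the unit vector
$$q_x=t^{-1/2}(e_{x_1},\dots,e_{x_t})\in\mathbb R^{tp}.$$
Thus $n=p^t$ and $d=tp$.

**Theorem 3.** *Let $M$ be the attention matrix of Example 1 at any $\beta>0$, and put $\theta=e^{\beta/t}-1$.*

1. ***Sparse + low-rank:*** *$M=L+S$ exactly, where $\operatorname{rank}L\le2^tp^a$ and $S$ is $2^tp^b$-sparse.*
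2. ***Low-rank:*** *every matrix of rank $k\le n$ has error at least $\theta^t\sqrt{n-k}$.*
3. ***Sparse:*** *every matrix with $m$ nonzeros has error at least $\sqrt{n^2-m}$.*

For fixed $a$ and $b$ we have $rsd=O(n)$, and matching the error takes rank $n$. So at constant $\beta$, the rank bound $O(rsd)$ from Corollary 2 is tight up to a constant when $r$ and $s$ are of the order of fixed powers of $d$.

For the dependence on temperature, we use the random sign vectors of [1] and repeat each one.

**Example 2.** Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Use $s$ copies of each, so that $n=sN$.

**Theorem 4.** *For each integer $a\ge0$ there is $\delta_a\in(0,1]$ with the following property. Suppose that $1\le\beta\le\sqrt d$, $\gamma\in(0,1]$, $s\ge1$, and*
$$1\le N\le\delta_a\,\gamma^2e^{2\beta}(d/\beta^2)^{a+1}.$$
*For some outcome of Example 2, there are $L$ of rank at most $(d+1)^a$ and an $s$-sparse $S$ such that*
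$$\|M-L-S\|_F\le\gamma\,\|(M-L')_{\bar G}\|_F$$
*whenever $|G|\le n/2$ and $\operatorname{rank}(L'-L)\le N/4$. The right-hand side is positive for all such $G$ and $L'$.*

Take $r=(d+1)^a$, $L'=L$, $\gamma=\eta=\frac12$, and the largest admissible $N$. Then (1) requires
$$|G|>n/2=\Omega_a\!\left(rsd\,e^{2\beta}/\beta^{2a+2}\right).$$
In this range, Theorem 1(1) is therefore tight in all four parameters at once, up to a power of $\beta$.

### 4.2 Analysis: Two Sharp Thresholds

**Theorem 5.** *Consider matrices $M=\exp(\beta QQ^\top)$ with $\|q_i\|\le1$, as $n\to\infty$.*

1. ***Constant temperature.***

   *(a) For $\beta=1$ and every $n$, some $M$ is exactly sparse + low-rank with size $O(n^{4/3})$. For this $M$, every matrix of rank at most $n/2$ has error at least $\sqrt n/40$. Every matrix with at most $n^2/2$ nonzeros has error at least $n/\sqrt2$.*

   *(b) Let $\beta=O(1)$. If a sparse + low-rank approximation has size $o(n^{4/3})$ and error $\varepsilon$, then some matrix of rank $o(n)$ has error at most $n^{-1/6}\varepsilon$.*

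2. ***Near-linear size.*** *Let $\beta=c\ln n$ for a constant $c>0$.*

   *(a) Let $c\ge\frac12$ and fix $\gamma\in(0,1]$. For some $M$ with $d=O(\log^2n)$, every matrix of rank at most $n/4-1$ has positive error, and a rank-one matrix plus a diagonal has at most $\gamma$ times that error.*

   *(b) Let $c<\frac12$. If a sparse + low-rank approximation has size $n^{1+o(1)}$ and error $\varepsilon$, then some matrix of rank $n^{1/2+c+o(1)}$ has error at most $\varepsilon$.*

The error level $\sqrt n$ in 1(a) is the same as in [1], and it is the largest possible. At constant $\beta$ we have $\|M\|_*=\operatorname{tr}M=O(n)$, so rank $n/2$ always achieves error $O(\sqrt n)$, by (5) below.

## 5 Discussion

**Limitations.** Our thresholds concern shared queries and keys and the Frobenius norm. Appendix B.5 extends Theorem 1 to softmax normalization, and to causal masks when $L$ is symmetric. For distinct queries and keys it gives only a weaker, additive bound.

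The results concern expressiveness. We choose the global tokens using the whole residual, and we give no subquadratic algorithm for finding them. Theorem 1(1) also says nothing once $s\rho\ge n$, so it does not conflict with the gains that [1] measured at moderate sequence lengths.

**Discussion and future work.** Chen et al. identified temperature as the parameter that decides when to combine sparse and low-rank attention. In the worst case, the deciding quantity is the product $rsd\,e^{2\beta}$. When it is $o(n)$, a vanishing fraction of global tokens can replace the sparse part.

Two questions remain. The first is whether (1) holds for $\exp(\beta QK^\top)$ with arbitrary keys of norm at most one. The second is whether the rank in Corollary 2 is optimal when $s$ and $e^\beta$ are both large. In that range, Theorem 4 shows only that the number of global tokens is nearly optimal.

# Appendix

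## A Extended Related Work

### A.1 Spectra of Structured Matrices

Beckermann and Townsend [20] bound later singular values by earlier ones for matrices that satisfy a low-rank Sylvester equation. Lemma 6 is a relative bound in the same spirit. In place of an equation for $M$, it uses a recursion between the Taylor terms of $M$. Belkin [21] proves distribution-free eigenvalue decay for smooth kernels. Barthelmé and Usevich [22] show that kernel eigenvalues group by polynomial degree in the flat limit.

### A.2 Incoherence by Reweighting

The principle that an incoherent low-rank matrix cannot be sparse underlies [13, 14]. Creating incoherence by rescaling is central to Forster's work [23]. Cohen et al. [24] show that down-weighting a few rows makes all leverage scores small. Lemma 7 adapts their idea to the nuclear norm, since our residuals may have full rank.

### A.3 Matrix Rigidity

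Spectral arguments for rigidity appear in [16, 17]. Theorem 1(2) is informative for up to about $n^2/\rho$ changed entries. It therefore stays below the classical $n^2/r$ level and does not give new rigid matrices in Valiant's sense.

The proof of Theorem 3 expands a Kronecker power and sorts its terms into low-rank and sparse ones. This technique comes from work on non-rigidity [18, 19]. What is specific here is that the matrix is an attention matrix of small dimension that meets Corollary 2.

## B Proofs

### B.1 Effective Rank of the Residual

**Lemma 6.** *Let $M=\exp(\beta QQ^\top)$ with $\|q_i\|\le1$. For every $L$ of rank at most $r$ and every real diagonal matrix $D$,*
$$\|D(M-L)D\|_*\le\sqrt\rho\;\|D(M-L)D\|_F .$$

*Proof.* Put $\alpha_j=\beta^j/j!$ and $N_j=D(QQ^\top)^{\circ j}D$, so that
$$M':=DMD=\sum_{j\ge0}\alpha_jN_j .$$
Let $X_\ell$ be the diagonal matrix holding column $\ell$ of $Q$. Then
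$$N_0=(D\mathbf 1)(D\mathbf 1)^\top,\qquad N_{j+1}=\sum_{\ell=1}^dX_\ell N_jX_\ell,\qquad\sum_{\ell=1}^dX_\ell^2\preceq I .$$
In particular, every $N_j$ is positive semidefinite.

**Enlarging the feature space.** Let $U$ be the column space of $DLD$, and let
$$V=U+\operatorname{span}(D\mathbf 1)+X_1U+\dots+X_dU .$$
Let $P$ and $P'$ be the orthogonal projectors onto $U^\perp$ and $V^\perp$. Then $\Pi=P-P'$ is the projector onto $V\cap U^\perp$, and its rank is at most $dr+1$.

Define $h_j=\operatorname{tr}(P'N_j)$ and $g_j=\operatorname{tr}(\Pi N_j)\ge0$. Since $D\mathbf 1\in V$, we have $h_0=0$. Since $X_\ell U\subseteq V$, we have $P'X_\ell=P'X_\ell P$. Therefore
$$h_{j+1}=\sum_\ell\operatorname{tr}(P'X_\ell PN_jPX_\ell P')\le\sum_\ell\operatorname{tr}(X_\ell^2\,PN_jP)\le\operatorname{tr}(PN_j)=h_j+g_j .$$
By induction, $\operatorname{tr}(PN_j)\le g_0+\dots+g_j$.

**Summing over degrees.** The inequality $\alpha_{i+k}\le\alpha_i\alpha_k$ gives $\sum_{j\ge i}\alpha_j\le e^\beta\alpha_i$. Hence
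$$\operatorname{tr}(PM')\le\sum_ig_i\sum_{j\ge i}\alpha_j\le e^\beta\sum_i\alpha_ig_i=e^\beta\operatorname{tr}(\Pi M').$$
Let $B=PM'P\succeq0$. Since $\Pi=P\Pi P$, Cauchy–Schwarz gives
$$\|B\|_*=\operatorname{tr}B\le e^\beta\operatorname{tr}(\Pi B)\le e^\beta\sqrt{dr+1}\,\|B\|_F. \tag{2}$$

**Returning to the residual.** Let $F=D(M-L)D$. Since $PDLD=0$, we have $PFP=B$. The matrix
$$F-B=(I-P)F+PF(I-P)$$
has rank at most $2r$. It is orthogonal to $B$ in the Frobenius inner product. By (2) and Cauchy–Schwarz,
$$\|F\|_*\le e^\beta\sqrt{dr+1}\,\|B\|_F+\sqrt{2r}\,\|F-B\|_F\le\sqrt\rho\,\|F\|_F.\qquad\square$$

### B.2 Reweighting the Tokens

The next lemma holds for any square matrix. The parameter $\xi$ ensures that a minimizer exists.

**Lemma 7.** *Let $F\in\mathbb R^{n\times n}$ and $R,\xi>0$. There are weights $w\in(0,1]^n$ and vectors $x_i,y_i$ such that, with $D=\operatorname{diag}(w)$ and $T=\|DFD\|_*$:*

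1. *$(DFD)_{ij}=\langle x_i,y_j\rangle$ for all $i,j$, and $\sum_i\|x_i\|^2=\sum_i\|y_i\|^2=T$;*
2. *$\|x_i\|^2+\|y_i\|^2\le2(T+\xi)/R$ for all $i$;*
3. *fewer than $R$ of the weights are less than $1$.*

*Proof.* The function
$$\Phi(w)=R\ln\big(\|DFD\|_*+\xi\big)-\sum_i\ln w_i^2$$
is continuous on $(0,1]^n$ and tends to $+\infty$ as $\min_iw_i\to0$. So it has a minimizer $w$.

Take a singular value decomposition $DFD=U\Sigma V^\top$. Let $x_i$ and $y_i$ be the rows of $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. This gives part 1. Put $b_i=\frac12(\|x_i\|^2+\|y_i\|^2)$, so that $\sum_ib_i=T$.

Now multiply a single $w_i^2$ by $1+u$. The new matrix has a factorization in which $x_i$ and $y_i$ are multiplied by $\sqrt{1+u}$. Any factorization satisfies $\|XY^\top\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$, so the new nuclear norm is at most $T+ub_i$. By minimality,
$$R\ln\Big(1+\frac{ub_i}{T+\xi}\Big)-\ln(1+u)\ge0 .$$
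This holds for all small $u<0$, and also for small $u>0$ if $w_i<1$.

The left-hand side vanishes at $u=0$. Differentiating there gives $b_i\le(T+\xi)/R$, with equality if $w_i<1$. This proves part 2. Since $\sum_ib_i=T$, at most $RT/(T+\xi)<R$ indices attain equality. This proves part 3. $\square$

### B.3 Limits of the Sparse Correction

*Proof of Theorem 1.* Let $F=M-L$. Take $R=2s\rho/\eta$ in part 1 and $R=2\sqrt{m\rho/\eta}$ in part 2. Apply Lemma 7 with any $\xi>0$. Put $F'=DFD$ and $G=\{i:w_i<1\}$. Then $|G|<R$, and $G$ does not depend on $S$.

Let $\Omega$ be the support of $S$. We use $(F'_{ij})^2\le\|x_i\|^2\|y_j\|^2$. In part 1,
$$\sum_{(i,j)\in\Omega}(F'_{ij})^2\le s\sum_i\|x_i\|^2\cdot\max_j\|y_j\|^2\le\frac{2sT(T+\xi)}R\le\frac\eta\rho(T+\xi)^2 .$$
In part 2,
$$\sum_{(i,j)\in\Omega}(F'_{ij})^2\le\frac{4m(T+\xi)^2}{R^2}=\frac\eta\rho(T+\xi)^2 .$$

Lemma 6 gives $T\le\sqrt\rho\,\|F'\|_F$. Also $\rho\ge1$ and $\|F'\|_F\le\|F\|_F$. In both cases,
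$$\sum_{(i,j)\in\Omega}(F'_{ij})^2\le\eta\|F'\|_F^2+\zeta,\qquad\zeta:=2\xi\|F\|_F+\xi^2. \tag{3}$$
The weights are at most $1$ and equal $1$ outside $G$, so
$$|(F_{\bar G})_{ij}|\le|F'_{ij}|\le|F_{ij}|\quad\text{for all }i,j. \tag{4}$$

Since $F-S$ agrees with $F$ outside $\Omega$, (3) and (4) give
$$\|F-S\|_F^2\ge\sum_{(i,j)\notin\Omega}(F'_{ij})^2\ge(1-\eta)\|F'\|_F^2-\zeta\ge(1-\eta)\|F_{\bar G}\|_F^2-\zeta .$$
There are finitely many possible sets $G$, so one of them occurs along a sequence $\xi\to0$. Along that sequence $\zeta\to0$, and this set satisfies (1) for every admissible $S$. $\square$

*Proof of Corollary 2.* Let $F=M-L$ and apply Theorem 1 with $\eta=\frac12$. We obtain $|G|<R$ and $\|F_{\bar G}\|_F\le\sqrt2\,\varepsilon$. The matrix
$$M-F_{\bar G}=L+(F-F_{\bar G})$$
has rank at most $r+2|G|$. Lemma 6, with $D$ the indicator of $[n]\setminus G$, gives $\|F_{\bar G}\|_*\le\sqrt{2\rho}\,\varepsilon$.

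For any matrix $H$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and any $k\ge1$,
$$\sum_{i>k}\sigma_i^2\le\frac1k\Big(\sum_{i\le k}\sigma_i\Big)\Big(\sum_{i>k}\sigma_i\Big)\le\frac{\|H\|_*^2}{4k}. \tag{5}$$
Take $k=\lceil\rho/\gamma^2\rceil$, and let $L'$ be $M-F_{\bar G}$ plus the best rank-$k$ approximation of $F_{\bar G}$. Its squared error is at most $\rho\varepsilon^2/(2k)\le\gamma^2\varepsilon^2$. $\square$

### B.4 Constructions and Thresholds

*Proof of Theorem 3.* For $H\subseteq[t]$, let $B_H$ be the $0/1$ matrix with $(B_H)_{xy}=1$ exactly when $x$ and $y$ agree on $H$. After reordering, $B_H$ is block diagonal with $p^{|H|}$ all-ones blocks of side $p^{t-|H|}$. So it is positive semidefinite, has rank $p^{|H|}$, and is $p^{t-|H|}$-sparse.

Since $M_{xy}=\prod_{\ell=1}^t\big(1+\theta\,\mathbf 1[x_\ell=y_\ell]\big)$, we have
$$M=\sum_{H\subseteq[t]}\theta^{|H|}B_H .$$

**Sparse + low-rank estimator:** Let $L$ collect the terms with $|H|\le a$, and let $S$ collect the others. Each term of $L$ has rank at most $p^a$. Each term of $S$ is $p^b$-sparse, because $t-a-1=b$. There are $2^t$ terms in total.

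**Low-rank estimator:** Since $B_{[t]}=I$, we have $M\succeq\theta^tI$. The Eckart–Young theorem gives the bound.

**Sparse estimator:** Every entry of $M$ is at least $1$, and the estimator is zero in $n^2-m$ positions. $\square$

*Proof of Theorem 4.* Let $f(u)=e^u-\sum_{j\le a}u^j/j!$ and $\lambda=f(\beta)$. For $\beta\ge1$,
$$\lambda=e^\beta\Pr[\operatorname{Poisson}(\beta)>a]\ge\pi_ae^\beta,\qquad\pi_a:=\Pr[\operatorname{Poisson}(1)>a]>0 .$$

**Sparse + low-rank estimator:** Order the tokens by group, and set
$$L=\sum_{j\le a}\frac{\beta^j}{j!}(QQ^\top)^{\circ j},\qquad S=\lambda\,I_N\otimes J_s,\qquad E=M-L-S .$$
Then $\operatorname{rank}L\le\sum_{j\le a}d^j\le(d+1)^a$, and $S$ is $s$-sparse. The matrix $E$ vanishes within each group. Between groups $i\ne j$, its $s^2$ entries all equal $f(\beta v)$, where $v=\langle z_i,z_j\rangle$.

The variable $v$ is an average of $d$ independent signs. Hence $\mathbb E\,v^{2k}\le(2k-1)!!\,d^{-k}$ and $\mathbb E\,e^{uv}\le e^{u^2/(2d)}$. Using $|f(u)|\le|u|^{a+1}e^{|u|}$, Cauchy–Schwarz, and $\beta^2\le d$, we get
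$$\mathbb E f(\beta v)^2\le\big(\mathbb E|\beta v|^{4a+4}\big)^{1/2}\big(\mathbb E\,e^{4\beta|v|}\big)^{1/2}\le C_a(\beta^2/d)^{a+1},$$
where $C_a=\big(2e^8(4a+3)!!\big)^{1/2}$.

Choose $\delta_a=\pi_a^2/(900C_a)$. The assumption on $N$ gives
$$\mathbb E\|E\|_F^2\le s^2N^2C_a(\beta^2/d)^{a+1}\le\gamma^2\lambda^2s^2N/900 .$$
Fix an outcome with $\|E\|_F\le\gamma\lambda s\sqrt N/30$.

**Low-rank estimator with global tokens:** Let $|G|\le n/2$. Suppose that a fraction $\varphi$ of the groups keep at least $s/4$ tokens outside $G$. Then $\varphi+(1-\varphi)/4\ge\frac12$, so $\varphi\ge\frac13$. Thus $S_{\bar G}$ has at least $N/3$ singular values of size at least $\lambda s/4$.

We have
$$(M-L')_{\bar G}=S_{\bar G}-(L'-L)_{\bar G}+E_{\bar G},$$
and the middle term has rank at most $N/4$. By Eckart–Young and the triangle inequality,
$$\|(M-L')_{\bar G}\|_F\ge\frac{\lambda s}4\sqrt{\frac N{12}}-\|E\|_F\ge\Big(\frac1{14}-\frac1{30}\Big)\lambda s\sqrt N\ge\frac{\lambda s\sqrt N}{30}.$$
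The last quantity is positive and at least $\|E\|_F/\gamma$. $\square$

*Proof of Theorem 5.*

**1(a).** Use Example 1 with $a=b=1$ and $p=\max(2,\lceil n^{1/3}\rceil)$, and keep any $n$ of the tokens. The decomposition, the inequality $M\succeq\theta^3I$, and the bound $M_{xy}\ge1$ all pass to principal submatrices. We have $d,r,s=O(n^{1/3})$. Since $\theta=e^{1/3}-1>\frac13$, the low-rank error is at least $\sqrt{n/2}/27\ge\sqrt n/40$. The sparse error is at least $n/\sqrt2$.

**1(b).** The size bound gives $d,r=o(n^{1/3})$ and $m=o(n^{4/3})$. Thus $\rho=o(n^{2/3})$ and $\sqrt{m\rho}=o(n)$. Apply Corollary 2 with $\gamma=n^{-1/6}$, for which $\rho/\gamma^2=o(n)$.

**2(a).** Apply Theorem 4 with $a=0$, $s=1$, $N=n$, $G=\emptyset$ and $d=\lceil\beta^2/(\delta_0\gamma^2)\rceil$. Its assumptions hold for large $n$, since $e^{2\beta}\ge n$. Here $L=J$, so $\operatorname{rank}L'\le n/4-1$ implies $\operatorname{rank}(L'-L)\le n/4$.

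**2(b).** The size bound gives $d,r\le n^{o(1)}$ and $m\le n^{1+o(1)}$. Thus $\rho\le n^{2c+o(1)}$ and $\sqrt{m\rho}\le n^{1/2+c+o(1)}$. Apply Corollary 2 with $\gamma=1$, and note that $2c<\frac12+c$. $\square$

### B.5 Normalization, Causal Masks, and Distinct Keys

For a set of positions $\Lambda$, write $\|H\|_\Lambda^2=\sum_{(i,j)\in\Lambda}H_{ij}^2$.

**Proposition 8.** *Keep the setting of Theorem 1.*

1. ***Softmax.*** *Let $Z=\operatorname{diag}(M\mathbf 1)$ and $\kappa=\max_iZ_{ii}/\min_iZ_{ii}\le e^{2\beta}$. Theorem 1 and Corollary 2 hold for $A=Z^{-1}M$, with $\kappa^2\rho$ in place of $\rho$.*
2. ***Causal mask.*** *Let $L$ be symmetric, $\eta\le\frac12$, and $\Lambda=\{(i,j):j\le i\}$. Then $G$ can be chosen so that, in addition,*
$$\|M-L-S\|_\Lambda^2\ge(1-2\eta)\,\|(M-L)_{\bar G}\|_\Lambda^2 .$$
3. ***Distinct keys.*** *Let the rows of $Q$ list both the queries and the keys, and let $\Lambda$ be the query–key block. Then $G$ can be chosen so that, in addition,*
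$$\|M-L-S\|_\Lambda^2\ge\|(M-L)_{\bar G}\|_\Lambda^2-\eta\,\|M-L\|_F^2 .$$

*Proof.* For part 1, write $D(A-L)D=Z^{-1}D(M-ZL)D$. Lemma 6, applied to $ZL$, gives
$$\|D(A-L)D\|_*\le\frac{\sqrt\rho}{\min_iZ_{ii}}\|D(M-ZL)D\|_F\le\kappa\sqrt\rho\,\|D(A-L)D\|_F .$$
The proofs in B.3 use no other property of $M$.

For parts 2 and 3, use the notation of the proof of Theorem 1. By (3) and (4), every $\Lambda$ satisfies
$$\|F-S\|_\Lambda^2\ge\|F'\|_\Lambda^2-\eta\|F'\|_F^2-\zeta .$$
In part 2, $F'$ is symmetric, so $\|F'\|_F^2\le2\|F'\|_\Lambda^2$. In part 3, use $\|F'\|_F\le\|F\|_F$. In both cases, (4) gives $\|F'\|_\Lambda\ge\|F_{\bar G}\|_\Lambda$. Letting $\xi\to0$ as before completes the proof. $\square$
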